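\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\ind{\mathbf{1}}
\newcommand\cv{\mathbf{c}}
\newcommand\dv{\mathbf{d}}
\newcommand\ev{\mathbf{e}}
\newcommand\hv{\mathbf{h}}
\newcommand\sv{\mathbf{s}}
\newcommand\uv{\mathbf{u}}
\newcommand\vv{\mathbf{v}}
\newcommand\zerov{\mathbf{0}}
\newcommand\predy{\hat{\mathbf{y}}}
\newcommand\rnk{L_{\mathrm{rnk}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{An Elementary Proof of Optimality in Online Boosting\\
for Multi-label Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

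\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Jung and Tewari that their online boosting
algorithm for multi-label ranking, OnlineBMR, uses an optimal number of weak
learners and a nearly optimal number of samples. The known proof relies on
the Berry--Esseen theorem, Slud's inequality, and the optimality of equal
voting weights. We give a short, self-contained proof that needs none of
these. One application of the Cauchy--Schwarz inequality bounds the booster's
importance weights, and another bounds the loss of every booster from below.
The argument has explicit constants and also determines how the number of
learners depends on the number of labels.
\end{abstract}

\section{INTRODUCTION}

\textit{Multi-label ranking} (MLR) asks a learner to score $k$ labels so that
the relevant ones come first. In the \textit{online} version, each example
must be scored before its relevant labels are disclosed. \textit{Boosting}
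produces such scores by adding up the votes of $N$ weak learners, each of
which beats random guessing by an edge $\gamma$, up to an excess loss $S$.

The optimal online boosters descend from boost-by-majority
\citep{freund1995} and its analysis through potentials \citep{schapire2001}.
\citet{bkl2015} treated binary labels, \citet{jgt2017} treated multi-class
labels, and \citet{jt2018} treated MLR. The main result of the last paper
(Theorem 2, Corollary 3 and Theorem 4 there) is the optimality of its
algorithm OnlineBMR. To reach average rank loss $\epsilon$ with single-label
learners, $O(\gamma^{-2}\ln\frac1\epsilon)$ learners and
$\tilde O(\frac{S}{\epsilon\gamma})$ samples suffice, and every booster needs
$\Omega(\gamma^{-2}\ln\frac1\epsilon)$ learners and
$\Omega(\frac{S}{\epsilon\gamma})$ samples. Later approaches to online
boosting do not recover this result. The reduction of \citet{brukhim2020} has
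an error term that decays polynomially in $N$, and \citet{noarov2026} assume
a stronger oracle.

In this paper, we reprove all three statements for the same algorithm. The
general loss bound is a telescoping sum, which we only condense. The hard
parts are the other two, where \citet{jt2018} import estimates from
\citet[Lemma 10 and Theorem 4]{jgt2017} and an argument from
\citet[Section 13.2.6]{sf2012}. That route, the simplest we know of, compares
the distribution of the votes with a Gaussian twice. We never approximate
this distribution, and we never identify the best booster.
Table~\ref{table:compare} lists the replacements.

\begin{table}[h]
\caption{Ingredients of the Two Proofs}\label{table:compare}
\begin{center}
\begin{tabular}{p{2.9cm}p{6.3cm}p{5.3cm}}
\toprule
step & known proof & this paper\\
\midrule
importance weights & reduction to point probabilities, then the
Berry--Esseen theorem & Cauchy--Schwarz for a covariance\\[3pt]
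number of learners & optimality of equal weights, reduction to a binomial,
then Slud's inequality & Cauchy--Schwarz for two complementary label
sets\\[3pt]
hard learners & two constructions, checked in three cases by
Azuma--Hoeffding & one construction, checked once by Markov's inequality\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The tools themselves are classical. The covariance argument is the usual
proof that a monotone Boolean function has total influence $O(\sqrt n)$
(cf.\ \citealp{odonnell2014}). The lower bound is the two-point method with
the Bhattacharyya coefficient \citep{kailath1967,lecam1973}, and
\citet{bhkl2015} used a two-point argument for online gradient boosting.
Independent noisy learners with an uninformative initial phase come from
\citet{bkl2015}. We check them with the standard exponential moment
calculation behind martingale inequalities such as that of
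\citet{freedman1975}. Our contribution is to arrange the MLR problem so that
these tools suffice.

After fixing the setting (Section~\ref{section:prelim}), we prove the upper
bounds (Section~\ref{section:upper}) and the lower bounds
(Section~\ref{section:lower}). \citet{jt2018} also state a bound for a second,
adaptive algorithm, which plays no part in the optimality theorem.
Appendix~\ref{section:adaptive} shows that this bound is false as stated.

\section{PRELIMINARIES}\label{section:prelim}

We use the setting of \citet{jt2018}. Let $k\ge2$ and $[k]=\{1,\dots,k\}$. In
round $t=1,\dots,T$, an adversary picks an instance and a set
$Y_t\subseteq[k]$ of relevant labels. Each weak learner $WL^i$, $i\in[N]$,
sees the instance and outputs a distribution $\hv^i_t$ over $[k]$. It is
\textit{single-label} if it always outputs a standard basis vector $\ev_l$.
A \textit{booster} is any rule, possibly randomized, that turns the weak
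predictions and the earlier label sets into a score vector
$\predy_t\in\mathbb R^k$. It then observes $Y_t$ and pays $L^{Y_t}(\predy_t)$.

A loss is \textit{proper} if $L^Y(\sv)$ is non-increasing in $\sv[l]$ for
$l\in Y$ and non-decreasing in $\sv[r]$ for $r\notin Y$. Our two examples
have the form
\begin{equation}\label{eq:pair}
L^Y(\sv)=\frac1{|Y||Y^c|}\sum_{l\in Y}\sum_{r\notin Y}f(\sv[l]-\sv[r]).
\end{equation}
The \textit{rank loss} $\rnk$ has $f(z)=\ind(z<0)+\frac12\ind(z=0)$. The
\textit{hinge loss} has $f(z)=\max(1-z,0)$, so it is convex and dominates the
rank loss. If $Y$ is $\emptyset$ or $[k]$, there are no pairs and both losses
are taken to be $0$.

\subsection{Weak Learners and Their Edge}

The booster trains a learner by giving it an importance weight $w_t\in[0,1]$
and a \textit{cost vector} $\cv_t$. An admissible cost vector has smallest
entry $0$ and largest entry $1$, and no relevant label costs more than an
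irrelevant one. The pair $(w_t,\cv_t)$ may depend on the past, on $Y_t$, and
on the other learners' predictions, but not on the prediction that it is used
to evaluate. OnlineBMR obeys this convention, and the martingale argument in
the original lower bound also presupposes it.

The \textit{baseline} $\uv^Y_\gamma$ puts mass $a=(1-\gamma|Y|)/k$ on each
irrelevant label and $b=a+\gamma$ on each relevant one. It must be a
distribution, so $\gamma|Y_t|\le1$ throughout.

\begin{definition}{\bf(OnlineWLC)}
Let $\gamma,\delta\in(0,1)$ and $S>0$. A learner and an adversary satisfy
OnlineWLC $(\delta,\gamma,S)$ if, for each $T$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:wlc}
\sum_{t=1}^T w_t\,\cv_t\cdot(\hv_t-\uv^{Y_t}_\gamma)\le S.
\end{equation}
\end{definition}

\subsection{The OnlineBMR Algorithm}

Fix a proper loss $L$, and write $\sv^i_t=\sum_{j\le i}\hv^j_t$. OnlineBMR
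predicts $\predy_t=\sv^N_t$. Its \textit{potentials} and costs are
\[
\phi^n_t(\sv)=\E\,L^{Y_t}(\sv+\ev_{l_1}+\dots+\ev_{l_n}),
\qquad
\cv^i_t[l]=\phi^{N-i}_t(\sv^{i-1}_t+\ev_l),
\]
where $l_1,\dots,l_n$ are independent draws from $\uv^{Y_t}_\gamma$. A
potential is an average of translates of $L^{Y_t}$, so it is proper, and it is
convex if $L$ is.

Let $w^i_t=\max_l\cv^i_t[l]-\min_l\cv^i_t[l]$. By properness, $\cv^i_t$ is a
constant vector plus $w^i_t\dv^i_t$ for an admissible cost vector $\dv^i_t$.
Learner $i$ receives $\dv^i_t$ with weight $w^i_t/W_i$, where
$W_i\ge\max_t w^i_t$ and $0/0=0$. \citet{jt2018} apply \eqref{eq:wlc} with
$W_i=w^{i*}:=\max_t w^i_t$. Our proofs cover this choice, and equally an upper
bound $W_i$ fixed in advance.

\section{LOSS BOUNDS WITH ELEMENTARY PROOFS}

\subsection{Upper Bounds}\label{section:upper}

In this subsection, every weak learner satisfies OnlineWLC
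$(\delta,\gamma,S)$. We begin with the known telescoping argument.

\begin{theorem}{\bf(General Loss Bound)}\label{thm:general}
Suppose that the learners are single-label or that $L$ is convex. For any $T$
and $N$, with probability at least $1-N\delta$, OnlineBMR satisfies
\[
\sum_{t=1}^T L^{Y_t}(\predy_t)\le\sum_{t=1}^T\phi^N_t(\zerov)
+S\sum_{i=1}^N W_i .
\]
\end{theorem}

\begin{proof}
By definition, $\cv^i_t\cdot\uv^{Y_t}_\gamma=\phi^{N-i+1}_t(\sv^{i-1}_t)$.
Also $\cv^i_t\cdot\hv^i_t\ge\phi^{N-i}_t(\sv^i_t)$, with equality for
single-label learners and by convexity otherwise. Subtracting and summing
over $i$ gives
\[
L^{Y_t}(\predy_t)-\phi^N_t(\zerov)
\le\sum_i\cv^i_t\cdot(\hv^i_t-\uv^{Y_t}_\gamma)
=\sum_i w^i_t\,\dv^i_t\cdot(\hv^i_t-\uv^{Y_t}_\gamma).
\]
Sum over $t$, apply \eqref{eq:wlc} to each learner, and take a union bound.
\end{proof}

For the losses \eqref{eq:pair}, only the lead of a relevant label over an
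irrelevant one matters. Fix $Y\ne\emptyset,[k]$. After $n$ baseline votes this
lead is $Z_n=\zeta_1+\dots+\zeta_n$, where the independent steps equal
$1,-1,0$ with probabilities $b,a,1-a-b$. Note that
\begin{equation}\label{eq:ab}
a+b\le1,\qquad a\le\frac1k\le b\le\frac{1+\gamma}2 .
\end{equation}
Write $f_n(z)=\E f(z+Z_n)$. The next lemma takes the place of the
Berry--Esseen theorem. All votes have the same effect on the outcome, so no
single vote can have a large effect.

\begin{lemma}{\bf(Effect of One Vote)}\label{lemma:vote}
If $f:\mathbb R\to[0,1]$ is non-increasing, then for all $z$ and $n\ge1$,
\[
f_{n-1}(z)-f_{n-1}(z+1)\le\frac1{2\sqrt{nb(1-b)}} .
\]
\end{lemma}

\begin{proof}
Let $F=f(z+Z_n)$ and $B_j=\ind(\zeta_j\le0)$. Then
$\E[F\mid B_j=0]=f_{n-1}(z+1)$, and $\E[F\mid B_j=1]\ge f_{n-1}(z)$ by
monotonicity. Hence, with $B=\sum_{j\le n}B_j$,
\[
nb(1-b)\,[f_{n-1}(z)-f_{n-1}(z+1)]\le\Cov(F,B)
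\le\sqrt{\Var F\,\Var B}\le\tfrac12\sqrt{nb(1-b)}.\qedhere
\]
\end{proof}

\begin{corollary}{\bf(Rank Loss Bound)}\label{cor:rank}
For any $T$ and $N$, OnlineBMR satisfies each of the following with
probability at least $1-N\delta$. With single-label learners and potentials
built on the rank loss,
\begin{equation}\label{eq:single}
\sum_{t=1}^T\rnk^{Y_t}(\predy_t)\le e^{-\gamma^2N/2}\,T
+S\sqrt{\frac{8kN}{1-\gamma}} .
\end{equation}
With general learners and potentials built on the hinge loss,
\begin{equation}\label{eq:hinge}
\sum_{t=1}^T\rnk^{Y_t}(\predy_t)\le(N+1)e^{-\gamma^2N/2}\,T+2NS .
\end{equation}
Here $W_i$ is either $w^{i*}$ or the bound on $w^i_t$ given in the proof.
\end{corollary}

\begin{proof}
Rounds without pairs have zero potentials and weights. In any other round,
$\phi^n_t$ is given by \eqref{eq:pair} with $f_n$ in place of $f$. We bound
the two terms of Theorem~\ref{thm:general}.

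Both choices of $f$ vanish on the positive integers. Thus
$\phi^N_t(\zerov)=\E f(Z_N)\le f(-N)\,\prob(Z_N\le0)$, where $f(-N)$ is $1$
for the rank loss and $N+1$ for the hinge loss. Markov's inequality for
$(a/b)^{Z_N/2}$ gives
\begin{equation}\label{eq:tail}
\prob(Z_N\le0)\le\bigl(1-(\sqrt b-\sqrt a)^2\bigr)^N
\le\exp\Bigl(-\frac{\gamma^2N}{2(a+b)}\Bigr)\le e^{-\gamma^2N/2}.
\end{equation}
For $a=0$, the first step holds directly, with equality. The second uses
$\sqrt b-\sqrt a=\gamma/(\sqrt a+\sqrt b)$.

One vote moves each difference $\sv[l]-\sv[r]$ by at most $1$, and $f_{N-i}$
is non-increasing. Therefore
\[
w^i_t\le2\sup_z\,[f_{N-i}(z)-f_{N-i}(z+1)].
\]
For the hinge loss, $f$ is $1$-Lipschitz, so $w^i_t\le2$ and \eqref{eq:hinge}
follows. For the rank loss, Lemma~\ref{lemma:vote} and \eqref{eq:ab} give
\[
w^i_t\le\sqrt{\frac{2k}{(1-\gamma)(N-i+1)}} ,
\]
and \eqref{eq:single} follows from $\sum_{n\le N}n^{-1/2}\le2\sqrt N$.
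\end{proof}

\begin{remark}
\citet{jt2018} write the last term of \eqref{eq:single} as $O(\sqrt NS)$.
Their constant comes from \citet[Lemma 10]{jgt2017}, where it depends on $k$
and $\gamma<\frac12$ is assumed. In that range our term is at most
$4\sqrt{kN}S$.
\end{remark}

\subsection{Matching Lower Bounds}\label{section:lower}

As in the original proof, we measure error in expectation. The
\textit{error rate} over $T$ rounds is
$\frac1T\sum_t\E\,\rnk^{Y_t}(\predy_t)$. The constant prediction $\zerov$ has
rank loss at most $\frac12$ and needs no learners, so lower bounds are
possible only for error rates below $\frac12$. We cover all of these.

\begin{theorem}{\bf(Lower Bounds)}\label{thm:lower}
Let $\gamma\in(0,\frac1{2k})$, $\delta\in(0,1)$, and
$S\ge\frac k\gamma\ln\frac1\delta$. There are an adversary and a family of
single-label learners satisfying OnlineWLC $(\delta,\gamma,S)$ with the
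following property. If any booster using $N$ of the learners has error rate
at most $\epsilon<\frac12$ over $T$ rounds, then
\[
N\ge\frac1{8k\gamma^2}\ln\frac1{4\epsilon(1-\epsilon)}
\qquad\text{and}\qquad
T\ge\frac S{16\,\epsilon\gamma}.
\]
In particular, $N=\Omega(\gamma^{-2}\ln\frac1\epsilon)$ for fixed $k$ and
$\epsilon$ bounded away from $\frac12$.
\end{theorem}

\begin{proof}
The adversary uses only the set $A=\{1\}$ and its complement. Let $\uv_0$ be
the uniform distribution and $\vv=\ev_1-\uv_0$. For $0\le\theta<\frac1k$ and
every score vector $\sv$,
\begin{equation}\label{eq:complement}
\uv^A_\theta=\uv_0+\theta\vv,\qquad
\uv^{A^c}_\theta=\uv_0-\theta\vv,\qquad
\rnk^A(\sv)+\rnk^{A^c}(\sv)=1 .
\end{equation}
Put $T_0=\frac S{8\gamma}$ and $q_t=\min(t,T_0)-\min(t-1,T_0)$. Rounds are
generated independently. In round $t$, the adversary sets $\theta_t=0$ with
probability $q_t$ and $\theta_t=2\gamma$ otherwise. (So the first $T_0$ rounds
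are uninformative, and the coin only handles the fractional part of $T_0$.)
Independently, it draws $Y_t$ uniformly from $\{A,A^c\}$. The instance is a
sequence of independent draws from $\uv^{Y_t}_{\theta_t}$, and $WL^i$
predicts its $i$th term.

\medskip\noindent\textit{The learners satisfy OnlineWLC.}
Fix a learner, and let $D_t$ be the $t$th summand of \eqref{eq:wlc}. Condition
on the past, the booster's randomness, $\theta_t$, $Y_t$, and the other
learners' current predictions. This fixes $w_t$ and $\cv_t$. Admissibility
forces $\cv_t[1]=0$ if $Y_t=A$ and $\cv_t[1]=1$ if $Y_t=A^c$. In both cases,
\eqref{eq:complement} gives
\[
\E D_t=(\gamma-\theta_t)m,\qquad\text{where }
m=\frac{w_t}k\sum_l\bigl|\cv_t[l]-\cv_t[1]\bigr|\in\Bigl[\frac{w_t}k,1\Bigr].
\]
Moreover $|D_t|\le w_t\le1$, so $D_t^2\le km$. Take
$\lambda=\frac{4\gamma}{3k}\le1$. Since $e^x\le1+x+\frac34x^2$ for $|x|\le1$,
\[
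\E e^{\lambda D_t}\le1+\lambda(2\gamma-\theta_t)m
\le1+\lambda(2\gamma-\theta_t).
\]
Given only the past, the mean of $e^{\lambda D_t}$ is therefore at most
$1+2\lambda\gamma q_t\le e^{2\lambda\gamma q_t}$. Multiplying over $t$ and
applying Markov's inequality,
\[
\prob\Bigl(\sum_{t\le T}D_t>S\Bigr)\le e^{2\lambda\gamma T_0-\lambda S}
=e^{-\gamma S/k}\le\delta .
\]

\noindent\textit{Every booster suffers loss.}
Now condition only on the past, the booster's randomness, and
$\theta_t=\theta$. Then $\predy_t$ is a function of the votes $x\in[k]^N$.
Let $\ell(x)$ be its rank loss for $A$, and let $P(x)$ and $Q(x)$ be the
probabilities of $x$ given $Y_t=A$ and given $Y_t=A^c$. By
\eqref{eq:complement}, the conditional expected loss $R$ satisfies
\[
2R=\sum_x\bigl[P\ell+Q(1-\ell)\bigr],\qquad
2(1-R)=\sum_x\bigl[P(1-\ell)+Q\ell\bigr].
\]
The product of the two brackets is $PQ+\ell(1-\ell)(P-Q)^2\ge PQ$. Since $P$
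and $Q$ are product distributions, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:twopoint}
4R(1-R)\ge\Bigl(\sum_x\sqrt{PQ}\Bigr)^2=\rho^{2N},\qquad
\rho=\frac1k\sum_l\sqrt{1-k^2\theta^2\vv[l]^2}.
\end{equation}
Using $\sqrt y\ge y$ on $[0,1]$, $\|\vv\|_2^2=\frac{k-1}k$, and $k\theta<1$,
we get
\[
\rho\ge1-(k-1)\theta^2\ge\frac1{1+k\theta^2}\ge e^{-4k\gamma^2}.
\]
The error rate is an average of the values $R$, so one of them is at most
$\epsilon<\frac12$. Hence $4\epsilon(1-\epsilon)\ge e^{-8k\gamma^2N}$, which
is the bound on $N$.

When $\theta=0$, we have $P=Q$ and $R=\frac12$. Thus
$\epsilon T\ge\frac12\sum_{t\le T}q_t=\frac12\min(T,T_0)$. As
$\epsilon<\frac12$, the minimum must be $T_0$, which gives the bound on $T$.
\end{proof}

\paragraph{Comparison of the Bounds}
Let $\gamma<\frac1{2k}$ and $\epsilon\le\frac14$. Then
$a+b=2a+\gamma\le\frac5{2k}$, so by \eqref{eq:tail} the first term of
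\eqref{eq:single} improves to $e^{-k\gamma^2N/5}T$. With single-label
learners, OnlineBMR therefore has average loss at most $\epsilon$, with
probability at least $1-N\delta$, using
\[
N=\Bigl\lceil\frac5{k\gamma^2}\ln\frac2\epsilon\Bigr\rceil
\text{ learners and }
T=O\Bigl(\frac S{\epsilon\gamma}\sqrt{\ln\frac1\epsilon}\Bigr)
\text{ samples.}
\]
These match Theorem~\ref{thm:lower} up to a constant factor in $N$ and a
factor $O(\sqrt{\ln(1/\epsilon)})$ in $T$. The constants are absolute, so $k$
need not be held fixed.

\section{CONCLUSION}

We proved the optimality of OnlineBMR without normal approximation. The
importance weights are small because a bounded loss has small covariance with
a vote count. The lower bounds hold because a good ranking must distinguish a
label set from its complement. The remaining factor $\sqrt{\ln(1/\epsilon)}$
between the two sample bounds is not resolved here.

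\appendix
\section{THE BOUND STATED FOR Ada.OLMR}\label{section:adaptive}

Nothing above depends on this appendix. Theorem 5 of \citet{jt2018} states
that, with high probability, their adaptive booster Ada.OLMR has cumulative
rank loss at most
\begin{equation}\label{eq:ada}
\frac{8T}{\sum_i|\gamma_i|}+\tilde O\Bigl(\frac{N^2}{\sum_i|\gamma_i|}\Bigr),
\end{equation}
where $\gamma_i$ is the empirical edge of $WL^i$. The proof uses
$\sum_ja_je^{-\alpha b_j}\le e^{-\alpha\sum_ja_jb_j}$ for a probability vector
$(a_j)$, which is Jensen's inequality reversed. Inequality
\eqref{eq:twopoint} shows that the statement itself fails.

Run the construction of Theorem~\ref{thm:lower} with $k=2$, $N=10^4$, and
$\theta_t=\theta=10^{-2}$ in every round. Let $z^i_t$ be $1$ if $WL^i$ is
correct in round $t$ and $-1$ otherwise. For $k=2$ the empirical edge is
$\gamma_i=\sum_t\omega^i_tz^i_t/\sum_t\omega^i_t$, where $\omega^i_t$ is the
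logistic weight used by Ada.OLMR. This weight is determined by the past,
$Y_t$, and the votes of learners $1,\dots,i-1$. It lies in
$[(1+e^{2N})^{-1},1]$ because the voting weights lie in $[-2,2]$.

The terms $\omega^i_t(z^i_t-\theta)$ are bounded martingale differences, so
the strong law gives $\gamma_i\to\theta$ almost surely. Thus \eqref{eq:ada},
divided by $T$, tends to $8/(N\theta)=0.08$. On the other hand
$\rho^2=1-\theta^2$, so by \eqref{eq:twopoint} every round has conditional
expected loss at least $\frac14(1-10^{-4})^{10^4}>0.09$. By the same strong
law, the average loss eventually exceeds $0.09$ almost surely. The
probability that the bound \eqref{eq:ada} holds therefore tends to $0$ as
$T\to\infty$.

The adaptive bounds of \citet{bkl2015} and \citet{jgt2017} have
$\sum_i\gamma_i^2$ in the denominator and are not affected by this example.

\end{document}
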